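# The Complexity of Optimal Intervention Design on Markov Equivalence Classes of Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data determine a causal graph only up to its Markov equivalence class. A standard way to choose interventions is to maximize the entropy of their outcome under the uniform prior on this class. For a batch of interventions, the greedy method attains a fraction $1-1/e$ of the optimal entropy. In this paper, we show that no polynomial-time method attains a larger constant fraction unless P = NP. We first introduce a family of chordal graphs, called flowers, whose equivalence classes can simulate a random choice among prescribed ordered partitions. Then we use flowers to prove the approximation threshold and two further results. Finding the single vertex of exactly maximum entropy is #P-hard. Minimizing the worst-case size of the class that remains after a batch is NP-hard to approximate within any polynomial factor. All three results hold for connected undirected essential graphs, without costs or background knowledge.

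**Keywords:** Directed acyclic graph; Markov equivalence class; Intervention design; Entropy; Hardness of approximation

## 1. Introduction

A Markov equivalence class collects the directed acyclic graphs (DAGs) that observational data cannot tell apart. An intervention splits the class into smaller classes, one for each possible outcome. Since interventions are expensive, their targets should be chosen to make this split as fine as possible. He and Geng (2008) propose two criteria for the choice. The *maximum entropy* criterion maximizes the entropy of the split, and the *minimax* criterion minimizes the size of its largest part. The first is the large-sample form, under a uniform prior, of the information gain used in Bayesian experimental design (Tong and Koller, 2001; Agrawal et al., 2019; Sussex et al., 2021).

Both criteria are defined through the sizes of equivalence classes, and computing these sizes was long the main obstacle. He et al. (2015) count by recursive partitioning, and He and Yu (2016) derive size formulas for graphs extended by dominating vertices. Wienöbst et al. (2023) give polynomial-time algorithms for counting and sampling, and apply them to the two criteria. However, a direct evaluation of either criterion still runs over all outcomes. Even one intervention can have exponentially many.

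When several targets must be chosen in advance, the known guarantees come from submodularity. Agrawal et al. (2019) obtain the ratio $1-1/e$ for information gain, and Ghassami et al. (2018) obtain it for the expected number of oriented edges. Krause and Guestrin (2005) show that $1-1/e$ is optimal for selecting informative observations in a general graphical model, but there the reduction is free to choose the joint distribution. Here the distribution must be uniform on a Markov equivalence class, whose chordal structure makes even exact counting easy. Lindgren et al. (2018) prove NP-hardness for a different design problem, in which vertices have costs and the whole graph must be identified. To our knowledge, no published result determines whether the ratio $1-1/e$ can be improved for the entropy criterion, or whether one vertex of maximum entropy can be found in polynomial time.

In this paper, we answer both questions. The approximation threshold for a batch is exactly $1-1/e$, and exact selection of a single vertex is #P-hard. We also show that the minimax criterion for a batch admits no polynomial-factor approximation.

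Section 2 defines the design problems. Section 3 introduces flowers and states the results, and Section 4 discusses them. Appendix A lists the earlier results that we use, and Appendix B contains all proofs.

## 2. Markov Equivalence Class and Intervention Design

A *v-structure* is an induced subgraph $u\to v\leftarrow w$. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). Each class is represented by its *essential graph* $G$ (Andersson et al., 1997). We call the DAGs of the class the *members* of $G$ and denote their number by $\mathrm{Size}(G)$. We write $p$ for the number of vertices.

Every undirected chordal graph is an essential graph. Its members are the acyclic orientations in which each parent set $\mathrm{pa}(v)$ is a clique. Following He and Yu (2016), $K^{m+}$ denotes the graph $K$ extended by $m$ *dominating* vertices, which are adjacent to all other vertices. If $K$ is chordal, so is $K^{m+}$.

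Suppose that we intervene separately on each vertex of a set $S$. Two members remain indistinguishable exactly when they have the same *outcome*
$$O_S=(\mathrm{pa}(v))_{v\in S}$$
(He and Geng, 2008; Hauser and Bühlmann, 2012). Let $n_S(o)$ be the number of members with outcome $o$. The two criteria are
$$H_G(S)=-\sum_o\frac{n_S(o)}{\mathrm{Size}(G)}\log\frac{n_S(o)}{\mathrm{Size}(G)},\qquad W_G(S)=\max_o n_S(o).$$
Thus $H_G(S)$ is the entropy of $O_S$ for a uniformly random member. It equals the mutual information between the member and the outcome. Logarithms are natural, and we write $H_G(v)$ for $H_G(\{v\})$.

Given $G$ and a budget $k\ge1$, *maximum entropy design* asks for a set $S$ with $|S|\le k$ that maximizes $H_G(S)$. *Minimax design* asks for one that minimizes $W_G(S)$. The case $k=1$ is one step of the sequential procedure of He and Geng.

## 3. Complexity of Optimal Intervention Design

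We describe flowers and their members in Section 3.1. Sections 3.2 and 3.3 treat maximum entropy design for a batch and for a single intervention. Section 3.4 treats minimax design.

### 3.1 Flowers

**Definition 1 (Flower).** A *flower* is an undirected graph whose vertices are partitioned into a clique $C$, the *center*, and further cliques, the *petals*. Each petal $Q$ has a nonempty *base* $N\subseteq C$. The neighbors outside $Q$ of each vertex of $Q$ are exactly the vertices of $N$.

A flower is connected and chordal. If its petals are single vertices, it is a split graph. We call a petal *active* in a member if some edge points from the petal into its base.

The following lemma is an explicit form, for flowers, of the kind of clique decomposition used by Wienöbst et al. (2023).

**Lemma 2.** *In every member of a flower, the active petals can be numbered $Q_1,\dots,Q_r$, with $r\ge0$, so that their bases satisfy $N_1\subsetneq\dots\subsetneq N_r$.*

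*Conversely, fix such petals. Put $N_0=\emptyset$, $B_i=N_i\setminus N_{i-1}$ for $i\le r$, and $B_{r+1}=C\setminus N_r$. The members with exactly these active petals correspond bijectively to the choices of*

1. *a linear order of $B_i\cup Q_i$ for each $i\le r$, in which some vertex of $Q_i$ precedes some vertex of $B_i$;*
2. *a linear order of $B_{r+1}$;*
3. *a linear order of each inactive petal.*

*The member is obtained by concatenating the orders in this sequence and directing every edge forward.*

We call $B_1,\dots,B_{r+1}$ the *blocks*. Suppose that there are $J$ petals, each of size $L$. By Lemma 2, the number of members with active petals $Q_1,\dots,Q_r$ is
$$(L!)^J\,|B_{r+1}|!\,\prod_{i=1}^r |B_i|!\left[\binom{|B_i|+L}{L}-1\right].\tag{1}$$

For example, let $K$ be the path on four vertices. Then $K^{m+}$ is a flower with $|C|=m+2$ and two one-vertex petals whose bases have size $m+1$. Equation (1) gives
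$$\mathrm{Size}(K^{m+})=(m+2)!+2(m+1)(m+1)!=(3m^2+7m+4)\,m!,$$
in agreement with He and Yu (2016).

### 3.2 Maximum entropy for a batch of interventions

Suppose that each base carries $R$ petals. For large $R$, Equation (1) favors the longest chains of bases. Each base of the chain then holds an independent uniform choice among $R$ petals, which carries information $\log R$. An intervention in the corresponding block is likely to reveal this choice. The entropy is therefore close to $\log R$ times the expected number of blocks that contain a target. This allows us to encode maximum coverage.

**Theorem 3.** *Let $\gamma>0$. Unless P = NP, no polynomial-time algorithm approximates maximum entropy design within the ratio $1-1/e+\gamma$, even on flowers. Unless RP = NP, no randomized polynomial-time algorithm does so.*

*The same statements hold if the at most $k$ targets are perturbed jointly in one experiment, which reveals the directions of the edges between $S$ and its complement.*

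For separate interventions, the matching algorithm combines the greedy method with the counting and sampling algorithms of Wienöbst et al. (2023). This combination is standard, and we include it to show that the threshold is exact.

**Proposition 4.** *There is a randomized algorithm, with running time polynomial in $p$ and $1/\varepsilon$, that with probability at least $2/3$ approximates maximum entropy design within the ratio $1-1/e-\varepsilon$. For $k=1$, its ratio is $1-\varepsilon$.*

### 3.3 Maximum entropy for a single intervention

For $k=1$ there are only $p$ candidates, and the probability of any given outcome can be computed in polynomial time. Nevertheless, the approximation in Proposition 4 cannot be replaced by exact optimization.

**Theorem 5.** *The following problems are #P-hard under polynomial-time Turing reductions, even for connected undirected chordal graphs $G$.*

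1. *Find a vertex $v$ that maximizes $H_G(v)$.*
2. *Given a vertex $v$ and an integer $b$ in unary, compute $H_G(v)$ within $2^{-b}$.*

The proof builds two flowers $K_0$ and $K_1$ with $\mathrm{Size}(K_0^{m+})=\mathrm{Size}(K_1^{m+})$ for every $m$. For a suitable polynomially large $m$, the dominating vertices are the best targets in each graph. In the difference of their entropies, all terms cancel except a positive multiple of a prescribed #P-hard sum.

### 3.4 The minimax criterion

The construction for the minimax criterion uses short chains of bases. The largest remaining class is then governed by the chain that contains the fewest targets.

**Theorem 6.** *Let $a>0$ be any constant. Unless P = NP, no polynomial-time algorithm approximates minimax design within the factor $p^a$, even on connected split graphs.*

## 4. Conclusion and Discussion

We have determined the approximation threshold of maximum entropy design. The chordal structure of a Markov equivalence class makes counting and sampling easy, but it gives no worst-case advantage over a general monotone submodular function when targets are selected in a batch. Exact selection is hard even for one target, and minimax design for a batch is hard to approximate within any polynomial factor.

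These are worst-case results on graphs with large cliques. Theorem 5 relies on very small entropy differences, as Proposition 4 shows it must. Theorems 3 and 6 concern targets chosen in advance, with the budget part of the input. They do not address adaptive strategies or the expected number of oriented edges.

## Appendix A. Earlier Results Used in the Proofs

**Maximum coverage** (Feige, 1998, Theorem 5.3 and its proof). For every $\varepsilon>0$ there is a constant $\Delta$ for which the following problem is NP-hard. We are given an integer $k$ and a family of subsets of an $n$-element universe. Each set has between $1$ and $\Delta$ elements, and each element lies in between $1$ and $\Delta$ sets. We must distinguish two cases:

- some $k$ sets cover the universe;
- every $k$ sets cover at most $(1-1/e+\varepsilon)n$ elements.

The bounds by $\Delta$ hold because the reduction starts from formulas with five occurrences per variable. For fixed $\varepsilon$, it uses constant numbers of provers and repetitions, and partition systems of constant size.

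**Counting and sampling** (Hauser and Bühlmann, 2012; Wienöbst et al., 2023). A uniform member of an essential graph can be sampled in polynomial time. Given a member and a set $S$, the number of members with the same outcome $O_S$ can be computed in polynomial time.

**Covered edges** (Chickering, 1995). An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Reversing a covered edge gives an equivalent DAG, and any two equivalent DAGs are connected by such reversals.

We also use the inequalities $H(X\mid Y)\le H(X)\le H(Y)+H(X\mid Y)$ for Shannon entropy.

## Appendix B. Proofs of Results

### Proof of Lemma 2

A member induces a linear order on every clique. Let $Q$ be an active petal with base $N$, and let $c$ be the last vertex of $N$. Since $N\cup Q$ is a clique, $c$ has a parent $q\in Q$. A vertex of $C\setminus N$ that precedes $c$ would form a v-structure with $q$ at $c$. Hence $N$ is an initial segment of the order on $C$.

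Two active petals cannot have the same base, since its last vertex would have nonadjacent parents. The active bases are therefore strictly nested.

If a vertex of $Q_i$ pointed into $N_{i-1}$, it would point to the last vertex of $N_{i-1}$. That vertex also has a parent in $Q_{i-1}$, which is impossible. So the member agrees with the concatenation of the orders that it induces on the sets in items 1–3.

Conversely, every such concatenation gives an acyclic orientation whose active petals are $Q_1,\dots,Q_r$. The parents of a petal vertex lie in the union of the petal and its base. For $i\le r$, the parents of a vertex of $B_i$ lie in $N_i\cup Q_i$, because earlier petals are not adjacent to $B_i$. The parents of a vertex of $B_{r+1}$ lie in $C$. All these sets are cliques, so the orientation is a member. Finally, each set ordered in items 1–3 is a clique, so different choices give different members. ∎

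### Proof of Theorem 3

We may assume that $\gamma\le 1/e$. Fix a positive rational $\varepsilon\le\gamma/7$, and take a coverage instance as in Appendix A. We may assume that $k\le n$ and that $n$ exceeds any given constant.

**Construction.** Put $d=\Delta+1$. For each element $x$, add copies of the singleton $\{x\}$ until $x$ lies in exactly $d$ sets. At least one copy is added for each element. Let $C$ be the resulting family of sets, and let $B_x\subseteq C$ consist of the $d$ sets that contain $x$. Then $|C|\le dn$.

Each $B_x$ meets at most $\Delta(\Delta-1)$ other sets $B_y$. We can therefore color the elements greedily with $\Delta^2$ colors so that the sets $B_x$ of one color are pairwise disjoint. Let
$$s=\lfloor\varepsilon n/\Delta^2\rfloor\ge \varepsilon n/(2\Delta^2).$$
Split each color class into groups of exactly $s$ elements, and discard the remainders. If there are $T$ groups, then $Ts\ge(1-\varepsilon)n$ elements are retained.

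Let $x(t,1),\dots,x(t,s)$ be the elements of group $t$, and put
$$N_{t,i}=B_{x(t,1)}\cup\dots\cup B_{x(t,i)}.$$
Let $G$ be the flower with center $C$ that has $R$ petals of size $L=\lceil1/\varepsilon\rceil$ on each base $N_{t,i}$. Here $R=n^\kappa$, where the integer $\kappa$ depends only on $\varepsilon$ and is chosen below. The graph has polynomial size.

**Step 1: the active bases.** The base $N_{t,i}$ contains a singleton copy of $x(t,1)$, which lies in no base of another group. Bases of different groups are thus incomparable. By Lemma 2, the active bases are $\{N_{t,i}:i\in I\}$ for some $t$ and some $I\subseteq[s]=\{1,\dots,s\}$. Call a member *full* if $I=[s]$.

For given $t$ and $I$, the number $w(I)$ of members is $R^{|I|}$ times the expression (1). It does not depend on $t$, because all sets $B_x$ have size $d$. In particular, $t$ is uniform given that the member is full.

We pass from $[s]$ to $I$ by deleting the missing indices in decreasing order. Each deletion merges a block of size $d$ with the next block, whose size we call $b$. By (1), it multiplies $w$ by at most
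$$\frac1R\binom{b+d}{d}\binom{b+d+L}{L}\le\frac{(|C|+1)^{d+L}}{R}=:\theta .$$
Choose $\kappa$ so large that $s\theta\le\varepsilon/2$. Then
$$\Pr(\text{not full})\le(1+\theta)^s-1\le\varepsilon.\tag{2}$$

Number the petals on each base by $1,\dots,R$, and number the vertices of each petal by $1,\dots,L$. For $i\in I$, let $\rho_i$ be the number of the active petal on $N_{t,i}$. Let the *pattern* $\omega$ record the active bases and the orders in items 1 and 2 of Lemma 2. In these orders, a petal vertex is recorded only by its number within its petal.

By Lemma 2, the $\rho_i$ are independent and uniform given $\omega$. The pattern takes at most $T2^s(|C|+sL)!$ values.

**Step 2: an upper bound for every design.** Let $S$ be any set of at most $k$ vertices. Let $\mathrm{cov}(S)$ be the number of retained elements $x$ with $B_x\cap S\ne\emptyset$.

Let $\xi$ record, for each petal that meets $S$, its internal order and whether it is active. This variable takes at most $(2\cdot L!)^k$ values. Hence
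$$H(\omega)+H(\xi)\le c\,n\log n,$$
where $c$ depends on $\varepsilon$ but not on $\kappa$. Increase $\kappa$ so that $c\,n\log n\le\varepsilon s\log R$.

The parents of a petal vertex in $S$ are determined by $(\omega,\xi)$. In a full member, the parents of a vertex of $B_{x(t,i)}$ are determined by $(\omega,\rho_i)$. Those of a vertex of $C\setminus N_{t,s}$ are determined by $\omega$.

Thus, for a full member, $O_S$ is determined by $\omega$, $\xi$ and those $\rho_i$ for which $B_{x(t,i)}$ meets $S$. The average number of these indices over $t$ is $\mathrm{cov}(S)/T$. For any other member, $O_S$ is determined by $\omega$, $\xi$ and at most $s$ numbers $\rho_i$. With (2), we obtain
$$H_G(S)\le H(\omega)+H(\xi)+H(O_S\mid\omega,\xi)\le\left(\frac{\mathrm{cov}(S)}{Ts}+2\varepsilon\right)s\log R.\tag{3}$$

**Step 3: a lower bound for a cover.** Suppose that $S^*\subseteq C$ covers the universe and $|S^*|\le k$. Condition on a full member with group $t$, and fix $v_i\in S^*\cap B_{x(t,i)}$ for each $i$. If $v_i$ has a parent in the active petal on $N_{t,i}$, then the outcome reveals $\rho_i$. Whether this happens is determined by $\omega$.

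In an unrestricted uniform order of the block and its petal, $v_i$ precedes the whole petal with probability $1/(L+1)$. Item 1 of Lemma 2 excludes only orders of this kind. So $v_i$ has a parent in the petal with probability at least $L/(L+1)\ge1-\varepsilon$. Since the $\rho_i$ are independent and uniform given $\omega$,
$$H_G(S^*)\ge H(O_{S^*}\mid\omega)\ge(1-\varepsilon)^2s\log R.\tag{4}$$

**Step 4: conclusion.** Suppose that a cover exists, and let $S$ be a design with ratio $1-1/e+\gamma$. By (3) and (4),
$$\mathrm{cov}(S)\ge\big[(1-1/e+\gamma)(1-\varepsilon)^2-2\varepsilon\big](1-\varepsilon)n\ge(1-1/e+\gamma-5\varepsilon)n>(1-1/e+\varepsilon)n .$$
Replace each added singleton in $S\cap C$ by an original set that contains it. This gives at most $k$ original sets that cover more than $(1-1/e+\varepsilon)n$ elements. Such sets do not exist in the second case of the coverage problem, so we can distinguish the two cases. Because the coverage can be checked, a randomized algorithm gives a test with one-sided error.

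For a joint experiment on $S$, the outcome is a function of $O_S$, so (3) still holds. The proof of (4) uses only edges between $S^*$ and the petals, which the joint experiment reveals. The same conclusion follows. ∎

### Proof of Proposition 4

As a joint entropy, $H_G$ is monotone and submodular, with $H_G(\emptyset)=0$. Moreover, $H_G(S)$ is the mean of $\log(\mathrm{Size}(G)/n_S(O_S))$. This variable lies in $[0,\log p!]$ and can be sampled in polynomial time by Appendix A.

Run the greedy method with sample means. By Hoeffding's inequality, $\mathrm{poly}(p,1/\eta)$ fresh samples per evaluation make all estimates accurate within $\eta$, with probability at least $2/3$.

Let $\mathrm{OPT}$ be the optimum, and let $S_i$ be the set after $i$ steps. As in Nemhauser et al. (1978), submodularity gives
$$H_G(S_{i+1})-H_G(S_i)\ge\frac{\mathrm{OPT}-H_G(S_i)}{k}-2\eta .$$
Hence $H_G(S_k)\ge(1-(1-1/k)^k)\,\mathrm{OPT}-2k\eta$.

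If $\mathrm{Size}(G)=1$, there is nothing to prove. Otherwise every member has a covered edge, so some pair $\{u,v\}$ forms a covered edge with probability at least $p^{-2}$. Reversal shows that both directions are equally likely given this event. Thus $\mathrm{OPT}\ge H_G(v)\ge p^{-2}\log2$, and it suffices to take $\eta=\varepsilon/(4kp^2)$. ∎

### Proof of Theorem 5

We first describe the hard sum and prove a cancellation lemma.

Let $x_1,\dots,x_n$ be Boolean variables, with $n\ge3$. Let $\chi_1,\dots,\chi_d$ be functions with values in $\{-1,0,1\}$, each given as a table on three distinct variables. Put
$$\Phi=\sum_{x\in\{0,1\}^n}\prod_{c=1}^d\chi_c(x).$$

Finding the sign of $\Phi$, given that $\Phi\neq0$, is #P-hard. To see this, let a formula $f$ on $r$ variables have $\#f$ satisfying assignments, and let $1\le\theta\le2^r$. Consider a circuit of fan-in two with inputs $y\in\{0,1\}^r$ and $b_1,b_2\in\{0,1\}$. Its two output wires encode the following value.

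- If $b_1=0$, the value is $f(y)$.
- If $b_1=1$, the value is $-1$ when the integer with binary digits $(y,b_2)$ is less than $2\theta-1$, and $0$ otherwise.

Introduce a variable for each input and gate. Take a $0/1$ consistency function for each gate and one function for the output value, and pad each to three variables. Then $\Phi=2\#f-2\theta+1$, and binary search on $\theta$ recovers $\#f$.

For each variable $x_i$, add two copies of a function $(-1)^{x_i+x_j+x_l}$ on a triple that contains it. If necessary, add a constant function $1$ to make $d$ odd. These changes preserve $\Phi$ and ensure that $d\ge7$.

Let $V$ consist of $N=2(n+d)$ symbols: $x_{i,0},x_{i,1}$ for $i\le n$, and $z_{c,0},z_{c,1}$ for $c\le d$. For $X\subseteq V$, let $[w]$ be the indicator of $w\in X$. If $\chi_c$ is a table on $x_i,x_j,x_l$, define
$$\tilde\chi_c(X)=\sum_{a\in\{0,1\}^3}\chi_c(a)[x_{i,a_1}][x_{j,a_2}][x_{l,a_3}],\qquad \sigma_c(X)=[z_{c,0}]-[z_{c,1}].$$
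For $\beta\in\{0,1\}$, put
$$\varphi_\beta=(-1)^\beta\tilde\chi_1\sigma_d\sigma_1+\sum_{c=2}^d\tilde\chi_c\,\sigma_{c-1}\sigma_c .$$
The two functions differ by one sign around a cycle. Such parity twists go back to Cai et al. (1992), and Curticapean (2024) uses them to isolate terms in counting problems.

**Lemma 7.** *For any functions $g_0,\dots,g_N:\mathbb R\to\mathbb R$,*
$$\sum_{X\subseteq V}\big[g_{|X|}(\varphi_0(X))-g_{|X|}(\varphi_1(X))\big]=2\Phi\sum_{y\in\{\pm1\}^d}y_1\cdots y_d\;g_{N/2}(y_1+\dots+y_d).$$

*Proof.* Group the sets $X$ by the $x$-symbols they contain and by the numbers $|X\cap\{z_{c,0},z_{c,1}\}|$ for $c\le d$. Within a group, $|X|$ and all $\tilde\chi_c$ are constant.

Suppose that $\sigma_{c_0}=0$ on a group. Exchange $z_{c,0}$ and $z_{c,1}$ for all $1\le c<c_0$. This is a bijection of the group that turns $\varphi_0$ into $\varphi_1$, so the group contributes zero.

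In any other group, $\sigma$ ranges over $\{\pm1\}^d$. Put $y_1=(-1)^\beta\sigma_d\sigma_1$ and $y_c=\sigma_{c-1}\sigma_c$ for $c\ge2$. Each sign vector $y$ with product $(-1)^\beta$ occurs twice. The group therefore contributes
$$2\sum_{y\in\{\pm1\}^d}y_1\cdots y_d\;g_{|X|}\Big(\sum_c y_c\tilde\chi_c\Big).$$
This is zero if some $\tilde\chi_c$ is zero.

For an added parity function, $\tilde\chi_c$ has the factor $[x_{i,0}]-[x_{i,1}]$. So a group contributes only if it contains exactly one of $x_{i,0},x_{i,1}$ for every $i$. It then encodes an assignment $x$, with $|X|=N/2$ and $\tilde\chi_c=\chi_c(x)$. If all these values are nonzero, the substitution $y_c\mapsto y_c\chi_c(x)$ extracts the factor $\prod_c\chi_c(x)$. Summing over $x$ proves the lemma. ∎

**Construction.** Expanding $\varphi_\beta$ gives
$$\varphi_\beta(X)=\sum_{A\subseteq X,\ |A|=5}\lambda_\beta(A).$$
Different indices $c$ contribute different monomials, so $\lambda_\beta(A)\in\{-1,0,1\}$.

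Let $K_\beta$ be the flower with center $V$ that has $2+\lambda_\beta(A)$ one-vertex petals with base $V\setminus A$, for each five-element set $A\subseteq V$. Write $A_u$ for the set that belongs to the petal $u$. The number of petals with $A_u\subseteq X$ is
$$j_\beta(X)=2\binom{|X|}{5}+\varphi_\beta(X).$$
Since $\varphi_\beta(V)=0$, both flowers have $T=2\binom N5>10^4$ petals.

For any $m$, the graph $K_\beta^{m+}$ is a flower with a center $C$ of size $M=N+m$ and bases $C\setminus A_u$. All bases have the same size, so at most one petal is active. By (1), for both values of $\beta$,
$$\mathrm{Size}(K_\beta^{m+})=F_m:=M!+120\,T\,(M-5)\,(M-5)!\,.\tag{5}$$

Now fix $m$ so that $M=T^2$, and put $\ell=M^9$. Take the disjoint union of $K_0^{m+}$, $K_1^{m+}$ and $\ell$ isolated vertices, and add one dominating vertex $a$. The resulting graph $G$ is connected and chordal, and it has polynomial size.

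We call $K_\beta^{m+}$ *side* $\beta$, and we call its $m$ added vertices *special*. The special vertices of one side have equal entropy by symmetry. Let $v_\beta$ be one of them.

An orientation of $G$ is a member exactly when it restricts to a member on each side together with $a$, and $a$ has parents in at most one component of $G-a$. Each side together with $a$ is a copy of $K_\beta^{(m+1)+}$. Exactly $F_m$ members of this copy give $a$ no parent. Hence
$$\mathrm{Size}(G)=(\ell+1)F_m^2+2F_m(F_{m+1}-F_m).\tag{6}$$

**Step 1: comparing the two sides.** Let $n_m(P)$ count the members of $K_\beta^{m+}$ with $\mathrm{pa}(v_\beta)=P$. There are two kinds of parent set.

First, let $P=P'\cup\{u\}$, where $u$ is a petal and $P'\subseteq C\setminus(A_u\cup\{v_\beta\})$. Then $u$ is active, and Lemma 2 gives
$$n_m(P)=120\,|P|!\,(M-5-|P|)!\,.\tag{7}$$

Second, let $P\subseteq C\setminus\{v_\beta\}$. Put $y=M-1-|P|$ and $X=V\setminus P$. With no active petal, there are $|P|!\,y!$ members. An active petal $u$ requires $A_u\subseteq X$. It must follow $v_\beta$ and precede at least one of the $y-5$ vertices of its base that follow $v_\beta$. Therefore
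$$n_m(P)=|P|!\,\big[\,y!+120\,(y-5)\,(y-5)!\;j_\beta(X)\big],\tag{8}$$
where the second term is zero for $y\le5$.

The same formulas, with $M+1$ in place of $M$, give $n_{m+1}$ for side $\beta$ together with $a$. We split the members of $G$ according to whether $a$ has a parent outside side $\beta$. The number of members of $G$ with $\mathrm{pa}(v_\beta)=P$ is then
$$F_m\,n_{m+1}(P)+\mathbf 1\{a\in P\}\,(\ell F_m+F_{m+1}-F_m)\,n_m(P\setminus\{a\}).\tag{9}$$

Both sides have $T$ petals. By (7) and (9), the outcomes that contain a petal therefore contribute equally to $H_G(v_0)$ and $H_G(v_1)$.

For the other outcomes, identify the special vertices of the two sides and fix $Z=P\setminus V$. By (8) and (9), the probability of $P=Z\cup(V\setminus X)$ has the form
$$\alpha_{Z,|X|}+\mu_{Z,|X|}\,\varphi_\beta(X),$$
with coefficients that do not depend on $\beta$. This probability is positive. Since $N/2>5$, we also have $\mu_{Z,N/2}\ge1/\mathrm{Size}(G)$.

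Let $\psi(t)=-t\log t$ for $t>0$, and $\psi(t)=0$ otherwise. Apply Lemma 7 with $g_r(t)=\psi(\alpha_{Z,r}+\mu_{Z,r}t)$. Write $g$, $\alpha$ and $\mu$ for the case $r=N/2$.

As $\Phi\ne0$, some assignment makes every $\chi_c$ nonzero. So each of the values $d$ and $-d$ is attained by $\varphi_0$ or $\varphi_1$ on a set of size $N/2$. It follows that $0<\alpha+\mu t\le1$ for all $t\in[-d,d]$.

Since $d$ is odd, $\psi^{(d)}(t)=(d-2)!/t^{d-1}\ge1$ on $(0,1]$. Thus
$$\sum_{y\in\{\pm1\}^d}y_1\cdots y_d\,g(y_1+\dots+y_d)=\int_{[-1,1]^d}g^{(d)}(t_1+\dots+t_d)\,dt\ge(2\mu)^d .$$
Summing over $Z$, we obtain
$$H_G(v_0)-H_G(v_1)=\Lambda\Phi\qquad\text{for some }\Lambda\ge\mathrm{Size}(G)^{-d}.\tag{10}$$

**Step 2: the best vertices within one side.** Consider $K=K_\beta^{m+}$ on its own. Let $\tau$ be the active petal, with $\tau=0$ if there is none. By (5), all petals are active with the same probability $q$, and $M^{-5}\le q\le M^{-3}$. Hence
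$$H(\tau)\le Tq\,(1+\log(1/q))\le Tq\,(1+5\log M).$$

Let $h(b)$ be the entropy of the set of predecessors of a fixed element in a uniform order of $b$ elements. Generate the order from independent uniform numbers in $[0,1]$, and condition on the number of the fixed element. This gives
$$h(b)\ge(b-1)\int_0^1[\psi(t)+\psi(1-t)]\,dt=\frac{b-1}2 .$$

Given $\tau=0$, the order on $C$ is uniform. Given $\tau=u$, the order on $C\setminus A_u$ is uniform, and $A_u$ comes after it. For a special vertex $v$, therefore,
$$H_K(v)\ge(1-Tq)\,h(M)+Tq\,h(M-5)\ge(M-6)/2 .$$

Now let $w\in V$. Given $\tau=u$, the entropy of $\mathrm{pa}(w)$ is at most $h(M-5)+\log 2$ if $w\notin A_u$. It equals $h(5)<3$ if $w\in A_u$, and this case occurs for at least one petal. Thus
$$H_K(w)\le H(\tau)+(1-Tq)\,h(M)+(T-1)q\,\big(h(M-5)+1\big)+3q .$$
Since $M=T^2$ and $T>10^4$,
$$H_K(v)-H_K(w)\ge q\left[\frac{M-6}{2}-3-T(2+5\log M)\right]\ge M^{-5}.$$

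Finally, the parent set of a petal $u$ is fixed unless $\tau=u$. So $H_K(u)\le H(\tau)+qM<1$.

**Step 3: the best vertices of $G$.** Let $E$ be the event that $a$ has a parent in one of the two sides. Equation (5) gives $F_{m+1}\le(M+1)F_m$. By (6), it follows that $\eta=\Pr(E)\le2M/\ell=2M^{-8}$.

Given that $E$ fails, each side is a uniform member of $K_\beta^{m+}$, and all its vertices have the additional parent $a$. A vertex $w$ of side $\beta$ has at most $2M$ neighbors. Hence
$$\big|H_G(w)-H_{K_\beta^{m+}}(w)\big|\le\eta\,(1+\log(1/\eta))+2M\eta<M^{-6}.$$
By Step 2, the special vertices remain the strictly best vertices of their side, and their entropy exceeds $M/2-4$.

Each of the $\ell$ leaves has entropy at most $\log2$. The vertex $a$ has entropy at most $\log2+\log(\ell+1)+4M\eta\le10\log M$. So every maximizer of $H_G$ is special.

By (10), the side that contains a maximizer determines the sign of $\Phi$. This proves part 1.

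The integer $\Phi$ is nonzero and $\mathrm{Size}(G)\le p!$. So (10) also shows that $O(dp\log p)$ bits of $H_G(v_0)$ and $H_G(v_1)$ determine the sign. This proves part 2. ∎

### Proof of Theorem 6

Fix an integer $j>2a+2$. Let $(\Gamma',k')$ be an instance of the NP-complete vertex cover problem (Karp, 1972). We may assume that $\Gamma'$ has an edge and that $1\le k'<|V(\Gamma')|$. Let $\Gamma$ consist of $2j$ disjoint copies of $\Gamma'$, and put $k=2jk'$.

If $\Gamma'$ has a vertex cover of size $k'$, then $\Gamma$ has one of size $k$. Otherwise every vertex cover of $\Gamma$ has at least $k+2j$ vertices. In that case, deleting at most $k$ vertices always leaves a matching with $j$ edges, because the deleted vertices and the endpoints of a maximal remaining matching form a cover.

**Construction.** For each matching $t$ of $\Gamma$ with $j$ edges, list its vertices as $w_{t,1},\dots,w_{t,2j}$ and create a new vertex $z_t$. Let $C$ consist of $V(\Gamma)$ and all $z_t$, and put $c=|C|$. Then $c\ge k+2j+1$. Let
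$$R=(4j+4)^{2j}c^{2j+1}.$$
Let $G$ be the flower with center $C$ that has $R$ one-vertex petals on each base $\{z_t,w_{t,1},\dots,w_{t,i}\}$, for $1\le i\le2j$. It is a connected split graph of polynomial size, with $p\le c+2jcR\le R^2$ vertices. Bases of different matchings are incomparable.

**An upper bound for a vertex cover.** Let $S^*$ be a vertex cover of $\Gamma$ with exactly $k$ vertices, and fix an outcome. The outcome determines the positions of the vertices of $S^*$ in the order on $C$. This leaves at most $(c-k)!$ orders.

For each order, the bases that are initial segments belong to a single matching $t$. There are at most $(2j+2)^{2j}$ ways to choose which of them are active and where their active petals are inserted.

An active petal is a parent of the last vertex of its base. If that vertex is in $S^*$, the outcome identifies the petal. These last vertices are distinct, and they lie in $\{z_t,w_{t,1},\dots,w_{t,2j}\}$. At most $j+1$ vertices of this set are outside $S^*$. Therefore
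$$W_G(S^*)\le(2j+2)^{2j}R^{j+1}(c-k)!\,.\tag{11}$$

**A lower bound for a design that misses a matching.** Let $S$ be any set of at most $k$ vertices of $G$ that avoids $w_{t,1},\dots,w_{t,2j}$ for some $t$. For each $i$, choose a petal $u_i\notin S$ on the $i$th base of $t$. Consider the orders that begin with
$$z_t,\ u_1,\ w_{t,1},\ u_2,\ w_{t,2},\ \dots,\ u_{2j},\ w_{t,2j}.$$
Continue with $(S\cap C)\setminus\{z_t\}$ in a fixed order, then with the rest of $C$ in any order, and finally with the other petals in a fixed order.

By Lemma 2, these choices give distinct members, and they all have the same outcome on $S$. As $R\ge2k$,
$$W_G(S)\ge(R-k)^{2j}(c-k-2j-1)!\ge\frac{(R/2)^{2j}(c-k)!}{c^{2j+1}}.\tag{12}$$

The ratio of the bound (12) to the bound (11) is $R^{j-2}\ge p^{(j-2)/2}>p^a$. So if $\Gamma'$ has a vertex cover of size $k'$, every $p^a$-approximate design meets all matchings of $\Gamma$ with $j$ edges. Otherwise no set of at most $k$ vertices does. This condition can be checked in polynomial time, which decides the vertex cover instance. ∎
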